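# Root-$n$ Off-Policy Evaluation When Only One Nuisance Function per Time Step Can Be Modeled

Claude

*Autonomous unpublished manuscript*

## Abstract

Bibaut, Malenica, Vlassis and van der Laan (2019) gave a targeted estimator of the value of a policy with bias $o(1/\sqrt n)$ and error $O_P(1/\sqrt n)$. Their theorem requires a known behavior policy and a convergent initial estimator of the action-value functions. We obtain both conclusions without either requirement. Under bounded rewards and stepwise overlap, it suffices that at each time step *either* the importance ratio *or* the action-value function lies in a given class with a finite entropy integral. The other function may be arbitrary, and the estimator is not told which of the $2^T$ cases holds. In every case it has the same influence function as the doubly robust estimator that knows all these functions exactly. For classes with entropy of order $\epsilon^{-p}$, $p<2$, its bias is $O(n^{-2/(2+p)})$. We show that neither this order nor the threshold $p=2$ can be improved in general.

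## 1. Introduction

Off-policy evaluation (OPE) asks for the value of a target policy, given trajectories logged under a behavior policy. Each time step carries two nuisance functions: the ratio of the two policies, and the action-value function. Importance sampling relies on the first, and the direct method on the second. Doubly robust (DR) estimators use both (Bang and Robins, 2005; Jiang and Li, 2016; Thomas and Brunskill, 2016). So does the longitudinal targeted maximum likelihood estimator (LTMLE) of Bibaut et al. (2019).

When the behavior policy is known, these estimators converge at rate $1/\sqrt n$ even with a wrong action-value model. When it is estimated nonparametrically, their bias is a sum of products of two estimation errors. If one factor does not vanish, the bias is in general of the same order as the other factor. Consistency survives, but the $1/\sqrt n$ rate and the usual confidence intervals do not.

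We make three contributions. First, we construct an estimator whose bias is of the order of the *square* of the estimation error of whichever function can be modeled. That function may change from step to step in an unknown way. The bound is nonasymptotic, and the models need no linear, convex or sparse structure.

Second, we show that there is no first-order loss of efficiency. The estimator attains the efficiency bound derived by Bibaut et al., which the LTMLE is guaranteed to attain when the behavior policy is known and every action-value function is estimated consistently.

Finally, we prove a matching lower bound. It identifies the entropy exponents for which their conclusions can be retained.

## 2. Statistical Formulation of the Problem

### 2.1 Markov decision process

The state space $\mathcal S$ has a countably generated $\sigma$-field, and the action space $\mathcal A$ is finite. A trajectory is $H=(S_1,A_1,R_1,\dots,S_T,A_T,R_T)$, with $S_1=s_1$ fixed. The law of $(R_t,S_{t+1})$ given the past depends only on $(t,S_t,A_t)$. Since $S_t$ may contain the whole history, non-Markov problems are included.

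We observe i.i.d. trajectories $H_1,\dots,H_n$ under an **unknown** behavior policy $\pi_b$. Expectations without a subscript refer to this policy. We write $\|f\|_t^2=E[f(S_t,A_t)^2]$.

### 2.2 Estimation target

For a known target policy $\pi_e$ and $\gamma\in(0,1]$, set $V_{T+1}=0$ and
$$Q_t(s,a)=E[R_t+\gamma V_{t+1}(S_{t+1})\mid S_t=s,A_t=a],\qquad V_t(s)=\sum_a\pi_{e,t}(a|s)Q_t(s,a).$$
The estimand is $V=V_1(s_1)$.

Let $\eta_t=\pi_{e,t}/\pi_{b,t}$, with $\eta_t=0$ where $\pi_{e,t}=0$. Define
$$\rho_t=\prod_{u\le t}\eta_u(S_u,A_u),\qquad \xi_t=R_t+\gamma V_{t+1}(S_{t+1})-Q_t(S_t,A_t),$$
$$D(H)=\sum_{t=1}^T\gamma^{t-1}\rho_t\xi_t,\qquad \sigma^2=E[D^2].$$
The function $D$ is the efficient influence function when transitions may depend on the history (Bibaut et al., 2019; Kallus and Uehara, 2020).

## 3. Existing State-of-the-Art Approaches

### 3.1 Longitudinal doubly robust estimators

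Theorem 1 of Bibaut et al. (2019) treats a known $\pi_b$, bounded rewards and bounded $\rho_t$. It also assumes that the initial action-value estimators converge to a limit that stays away from the ends of its range.

Kallus and Uehara (2020) allow an unknown $\pi_b$. They prove efficiency when products of nuisance errors are $o_P(n^{-1/2})$, for instance when all errors are $o_P(n^{-1/4})$. They also derive a smaller bound for the Markov model, which they attain under rate conditions on marginal density ratios.

Luedtke et al. (2017) and Rotnitzky, Robins and Babino (2017) show that *consistency* needs only one consistent nuisance estimator per step. Their remainders are again products of errors. Lemma 3 below is a form of this sequential double robustness.

### 3.2 Inference when one nuisance model fails

For a single decision, Benkeser et al. (2017), van der Laan, Luedtke and Carone (2024), and Bonvini et al. (2024) obtain normal limits with one inconsistent nuisance estimator. They need additional conditions on auxiliary regressions involving the nuisance functions. Sparse generalized linear models are treated by Smucler, Rotnitzky and Robins (2019), and for dynamic treatments by Zhang, Ji and Bradic (2021).

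Other single-stage results decide in advance which function is modeled. Hirshberg and Wager (2021) obtain efficiency from a Donsker class for the regression. Gu et al. (2026) also obtain bounds that are quadratic in the stochastic error of one nuisance model. Kim et al. (2022) use multicalibration against a class of weights.

For Hölder classes, higher-order influence functions can exploit the combined smoothness of both functions (Robins et al., 2008). Theorem 2 shows that this gain in the root-$n$ threshold does not extend to general classes. If one is given only two fitted functions and their error levels, the product rate is optimal (Balakrishnan, Kennedy and Wasserman, 2023; Jin and Syrgkanis, 2024). Our estimator avoids that barrier by using the classes themselves.

We know of no earlier estimator that is root-$n$ consistent, for general nonparametric classes, in all $2^T$ cases at once.

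## 4. Targeting by Sequential Forecasts

### 4.1 High level description

The LTMLE solves one score equation per step, weighted by the true importance ratios. We do not know these ratios, so we approximately solve a large family of score equations.

We pass through the trajectories once. At each state we forecast the action probabilities and the action values, and we insert these forecasts into the DR recursion. Each score equation is represented by a bettor whose capital grows if the equation is persistently violated. The forecasts are chosen so that the total capital cannot grow in expectation.

This device is defensive forecasting (Vovk, Takemura and Shafer, 2005; Chernov et al., 2010). Averaging scores with sequentially fitted nuisances follows van der Laan and Lendle (2014). Our contribution is the family of bettors, and the proof that it controls the longitudinal bias in every case.

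### 4.2 Formal presentation of the algorithm

**Assumption 1 (Bounded rewards).** $|R_t|\le1$ for all $t$.

**Assumption 2 (Overlap).** For a known $M>1$, we have $\pi_{e,t}(a|s)\le M\pi_{b,t}(a|s)$ for all $t,s,a$.

The input is a *dictionary*. This is a countable list $\mathcal D$ of measurable functions on $\mathcal S\times\mathcal A$, bounded in absolute value by $\max(M,T)$, with code lengths $L(f)$ satisfying $\sum_{f\in\mathcal D}e^{-L(f)}\le1$.

**Forecasts.** Let $B_T=1$ and $B_t=1+(1+2M)B_{t+1}$. A forecast at step $t$ is a point $(\theta_t,q_t)$ of
$$\mathcal K_t=\Delta(\mathcal A)\times[-B_t,B_t]^{\mathcal A},$$
where $\Delta(\mathcal A)$ is the probability simplex. We suppress the current state $S_t$, and usually the trajectory index $i$. Put
$$\hat\pi_t=\frac{\pi_{e,t}}M+\Big(1-\frac1M\Big)\theta_t,\qquad w_t(a)=\frac{\pi_{e,t}(a)}{\hat\pi_t(a)}\in[0,M],$$
with $w_t(a)=0$ if $\pi_{e,t}(a)=0$.

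Once all forecasts for a trajectory are made, set $\phi_{T+1}=0$ and compute backwards
$$U_t=R_t+\gamma\phi_{t+1},\qquad \phi_t=\sum_a\pi_{e,t}(a)q_t(a)+w_t(A_t)\{U_t-q_t(A_t)\}.\tag{1}$$
By induction, $|U_t|\le B_t$ and $|\phi_t|\le(1+2M)B_t$.

**Scores.** For $\kappa\in\mathbb R^{\mathcal A}$, define an action score and an outcome score:
$$Z_t^A(\kappa)=w_t(A_t)\kappa(A_t)-\sum_a\pi_{e,t}(a)\kappa(a),\qquad Z_t^U(\kappa)=\kappa(A_t)\{U_t-q_t(A_t)\}.$$
Both are linear in $\kappa$.

**Directions.** A *factor* at step $t$ is one of the following functions of the action:
$$0,\qquad 1,\qquad w_t,\qquad f,\qquad w_t-f,\qquad f-q_t\qquad(f\in\mathcal D).$$
Its code length is $\log6$, plus $L(f)$ if $f$ occurs in it.

A *word* of length $t$ is a sequence of factors $(g_1,\dots,g_t)$, one for each step. It represents the function
$$a\mapsto g_1(A_1)\cdots g_{t-1}(A_{t-1})\,g_t(a).$$
A *direction* at step $t$ is an ordered pair of words of length $t$, and represents their difference. A word is regarded as a direction by pairing it with the all-zero word.

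Code lengths add, so $\sum_\kappa e^{-L(\kappa)}\le1$ over the directions at each step. All directions are bounded by a constant $C_0\ge1$ depending only on $M$ and $T$.

**Bettors.** At step $t$ there is one bettor $j$ for each choice of a score type $\bullet\in\{A,U\}$, a direction $\kappa$, and a rate $\lambda=\pm2^k$, $k\in\mathbb Z$. Its initial capital and its return on trajectory $i$ are
$$W_{0,j}=\frac{e^{-L(\kappa)}}{10(1+|k|)^2},\qquad z_{i,j}=c\,Z_t^\bullet([\lambda\kappa]),\qquad c=\frac1{4MB_1}.$$
Here $[\cdot]$ clips each coordinate to $[-1,1]$. Thus $|z_{i,j}|\le1/2$, and the initial capitals at each step sum to at most one.

**Algorithm 1.** For $i=1,\dots,n$, do the following.

1. For $t=1,\dots,T$, read $H_i$ up to $S_t$. As functions of the candidate forecast $(\theta_t,q_t)$, form the following sums over the bettors of step $t$:
$$\alpha=c\sum_{j\text{ of type }A}W_{i-1,j}[\lambda_j\kappa_j],\qquad \beta=c\sum_{j\text{ of type }U}W_{i-1,j}[\lambda_j\kappa_j].$$
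Choose $(\theta_t,q_t)\in\mathcal K_t$ such that, for all $(\theta',q')\in\mathcal K_t$,
$$\sum_a\{\theta'(a)-\theta_t(a)\}w_t(a)\alpha(a)+\sum_a\{q'(a)-q_t(a)\}\beta(a)\le0.\tag{2}$$
2. Compute $\phi_1^{(i)}$ by (1). Update $W_{i,j}=W_{i-1,j}(1+z_{i,j})$ for every bettor.

Return
$$\hat V=\frac1n\sum_{i=1}^n\phi_1^{(i)},\qquad \hat\sigma^2=\frac1n\sum_{i=1}^n(\phi_1^{(i)}-\hat V)^2.$$
Lemma 1 shows that (2) always has a measurable solution.

### 4.3 Guarantees and benefits

Throughout, $C$ denotes a constant that depends only on $M$ and $T$ and may change between occurrences. Let $\ell_n=\log\log(16n)\ge1$ and
$$L_t(h,\epsilon)=\min\{L(f):f\in\mathcal D,\ \|f-h\|_t\le\epsilon\},$$
with $\min\emptyset=\infty$.

**Definition 1.** A function $h$ is *$\delta$-accessible* at step $t$ if $L_t(h,\delta)\le2n\delta^2$. It is *$\delta$-simple* at step $t$ if
$$\int_{\delta^2/4}^{\delta}\sqrt{L_t(h,\epsilon)}\,d\epsilon\le\sqrt n\,\delta^2.$$

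For $\delta\le1$, simple implies accessible, because the integral is at least $\frac34\delta\sqrt{L_t(h,\delta)}$.

We also use an index of resolvability, in the sense of Barron and Cover (1991):
$$r_n=\max_t\ \max_{h\in\{\eta_t,Q_t\}}\ \inf_{f\in\mathcal D}\Big\{\|f-h\|_t+\sqrt{L(f)/n}\Big\}.$$

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\sqrt{\ell_n/n}\le\delta\le1$. Suppose that each step $t$ satisfies at least one of the following:

- (i) $\eta_t$ is $\delta$-simple;
- (ii) $Q_t$ is $\delta$-simple;
- (iii) $\eta_t$ and $Q_t$ are both $\delta$-accessible.

Then
$$|E\hat V-V|\le C\delta^2,\tag{3}$$
$$E\Big|\hat V-V-\frac1n\sum_{i=1}^nD(H_i)\Big|\le C\Big(\delta^2+\frac{\min(1,r_n)}{\sqrt n}\Big).\tag{4}$$

The algorithm uses neither $\delta$ nor the list of alternatives that hold. In cases (i) and (ii), the other nuisance function does not affect the bias bound. It enters (4) only through $r_n$, which may tend to zero arbitrarily slowly.

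**Corollary 1.** Let $\mathcal G$ be a class of functions whose log covering numbers $\mathsf H(\epsilon)$ in the supremum norm satisfy $\int_0^1\sqrt{\mathsf H(\epsilon)}\,d\epsilon<\infty$. Let $\mathcal P$ be the set of problems that satisfy Assumptions 1 and 2 and in which, for every $t$, at least one of $\eta_t,Q_t$ belongs to $\mathcal G$. There is a dictionary, built from $\mathcal G$, for which the following hold.

- (a) Uniformly over $\mathcal P$,
$$E\hat V-V=o(1/\sqrt n),\qquad E|\hat V-V|=O(1/\sqrt n).$$
- (b) For every problem in $\mathcal P$, the estimator is asymptotically linear with influence function $D$. In particular $\sqrt n(\hat V-V)\xrightarrow{d}\mathcal N(0,\sigma^2)$. Moreover $\hat\sigma^2\xrightarrow{P}\sigma^2$.
- (c) If $\mathsf H(\epsilon)=O(\epsilon^{-p})$ with $0<p<2$, the bias is $O(n^{-2/(2+p)})$ uniformly over $\mathcal P$.

Separate models for different steps and functions are handled by taking their union as $\mathcal G$. We record four consequences.

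*Known behavior policy.* Take $\mathcal G=\{\eta_1,\dots,\eta_T\}$. This gives the conclusions of Bibaut et al., together with efficiency, with no condition on the action-value functions or on an initial estimator.

*One smooth function per step.* On $[0,1]^d$, a Hölder ball of order $s$ has entropy exponent $p=d/s$. It is therefore enough that, at each step, one of $\eta_t,Q_t$ lies in a given ball of order $s>d/2$. The other need only be measurable.

*Comparison with product rates.* Classes with entropy exponents $p$ and $p'$ generally permit estimation at rates $n^{-1/(2+p)}$ and $n^{-1/(2+p')}$. The product condition then requires both models to be correct and $pp'<4$. Our condition is $\min(p,p')<2$, and only the smaller model must be correct.

*Black-box fits.* Fits from an independent sample can be added to the dictionary with constant code length. Conditionally on that sample, alternative (iii) covers the usual condition that both errors are $o(n^{-1/4})$.

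## 5. Optimality

The entropy threshold cannot be moved, even when all the nuisance models are correct.

**Theorem 2.** For every $p>0$ there are a constant $c_p>0$, a class $\mathcal G$ with $\mathsf H(\epsilon)=O(\epsilon^{-p})$, and a family $\mathcal P_0$ of problems with $T=2$ and $M=3$, with the following properties. In every problem of $\mathcal P_0$, all of $\eta_1,Q_1,\eta_2,Q_2$ belong to $\mathcal G$. For all large $n$, every estimator $\tilde V$ satisfies
$$\sup_{\mathcal P_0}P\big(|\tilde V-V|\ge c_pn^{-2/(2+p)}\big)\ge\frac13.$$
If $|\tilde V|\le n$, then also
$$\sup_{\mathcal P_0}|E\tilde V-V|\ge c_pn^{-2/(2+p)}.$$

For $p<2$, the bias in Corollary 1(c) is thus of optimal order among bounded estimators. For $p=2$, a bounded estimator cannot in general have uniform bias $o(1/\sqrt n)$. For $p>2$, the uniform rate $O_P(1/\sqrt n)$ is in general unattainable.

## 6. Conclusion

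One adequately modeled nuisance function per time step suffices for negligible bias, root-$n$ convergence and asymptotic variance $\sigma^2$. Neither the behavior policy nor the identity of the modeled function has to be known.

The result has limits:

- Assumption 2 bounds the one-step ratios, as in Kallus and Uehara (2020). This is somewhat stronger than the bound on cumulative ratios used by Bibaut et al.
- We attain $\sigma^2$, not the smaller Markov bound, and our constants grow exponentially with $T$.
- The estimator is an average of scores rather than a substitution estimator.
- The algorithm sums over products of dictionary elements and is not computationally efficient for large classes. Whether a regression oracle suffices for the same guarantee is left open.

## A. Appendix Organization

Appendix B outlines the argument, states four lemmas, deduces Theorem 1, and then proves the lemmas. Appendix C proves Corollary 1. Appendix D proves Theorem 2.

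**Notation.** Let $E_{i-1}$ denote expectation given $H_1,\dots,H_{i-1}$. Let $X=(X^{(i)})_{i\le n}$ be a sequence in which $X^{(i)}$ depends on $H_1,\dots,H_i$. Its norm and its *drift* are
$$\|X\|^2=\frac1n\sum_iE[(X^{(i)})^2],\qquad \operatorname{Dr}(X)=E\Big|\frac1n\sum_iE_{i-1}X^{(i)}\Big|.$$
Both $\|\cdot\|$ and $\operatorname{Dr}$ are seminorms, and $\operatorname{Dr}(X)\le\|X\|$. By orthogonality of martingale differences,
$$\Big|\,E\Big|\frac1n\sum_iX^{(i)}\Big|-\operatorname{Dr}(X)\Big|\le\frac{\|X\|}{\sqrt n}.\tag{5}$$

A quantity is *known at step $t$* if it depends only on the earlier trajectories and on the current trajectory up to $S_t$. Forecasts and directions at step $t$ are of this kind.

For $\kappa\in\mathbb R^{\mathcal A}$ known at step $t$, write $\|\kappa\|=\|\kappa(A_t)\|$. For a fixed function this equals $\|\cdot\|_t$. Jensen's inequality, Assumption 2 and the bounds on $w_t,q_t,U_t$ give, for both score types,
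$$E|Z_t^\bullet(\kappa)|^m\le C\,E|\kappa(A_t)|^m,\qquad m=1,2.\tag{6}$$
Since $\pi_{b,t}\eta_t=\pi_{e,t}$, we also have
$$E_{i-1}Z_t^A(\kappa)=E_{i-1}\big[(w_t-\eta_t)(A_t)\,\kappa(A_t)\big].\tag{7}$$
Finally, let $e_t=\phi_t-V_t(S_t)$, with $e_{T+1}=0$.

## B. Theoretical Analysis of the Algorithm

*Proof sketch.* Since the total capital does not grow in expectation, every score in our family has small drift. The bias is a sum of $T$ scores, and we can choose their directions to involve only the forecasts and the modeled nuisance functions. We approximate each such direction by a chain of words. Each link of the chain has its own bettors, as in chaining for online regression (Gaillard and Gerchinovitz, 2015). The forecast of the modeled function has error $O(\delta)$, so the chain can start at scale $\delta$. This gives the bound $O(\delta^2)$.

**Lemma 1 (Existence of the forecasts).** Inequality (2) has a solution that is measurable in the data read so far. At each step, the final total capital $W=\sum_jW_{n,j}$ satisfies $EW\le1$.

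**Lemma 2 (Score equations).** Let $\kappa$ be a direction at step $t$, and let $s\ge\max\{\|\kappa\|,1/(2n)\}$. For both score types,
$$\operatorname{Dr}(Z_t^\bullet(\kappa))\le Cs\sqrt{\frac{L(\kappa)+\ell_n}{n}}.$$

**Lemma 3 (Two expansions).** If $\omega$ is a bounded scalar known at step $t$, then
$$E_{i-1}[\omega e_t]=E_{i-1}\big[Z_t^U(\omega(w_t-\eta_t))+\gamma\,\omega\,\eta_t(A_t)\,e_{t+1}\big],\tag{8}$$
$$E_{i-1}[\omega e_t]=E_{i-1}\big[Z_t^A(\omega(Q_t-q_t))+\gamma\,\omega\,w_t(A_t)\,e_{t+1}\big].\tag{9}$$
Moreover, the following identity holds pointwise:
$$e_t=Z_t^A(Q_t-q_t)+w_t(A_t)(\xi_t+\gamma e_{t+1}).\tag{10}$$

**Lemma 4 (Forecast errors and drift).** Under the hypotheses of Theorem 1, the following hold for every $t$.

- (a) For every $f\in\mathcal D$,
$$\|w_t-\eta_t\|\le C\big(\|f-\eta_t\|_t+\sqrt{L(f)/n}+\delta\big),$$
$$\|q_t-Q_t\|\le C\big(\|f-Q_t\|_t+\sqrt{L(f)/n}+\delta\big).$$
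- (b) For every word $\omega$ of length $t-1$, evaluated at the observed actions,
$$\operatorname{Dr}(\omega e_t)\le C\big(\delta^2+L(\omega)/n\big).$$
The empty word has value $1$ and code length $0$.

**Proof of Theorem 1.** We have $\hat V-V=n^{-1}\sum_ie_1^{(i)}$. Lemma 4(b) with the empty word gives $\operatorname{Dr}(e_1)\le C\delta^2$, which implies (3).

Iterating (10) gives
$$e_1=\sum_{t=1}^T\gamma^{t-1}\Big(\prod_{u<t}w_u(A_u)\Big)\big\{Z_t^A(Q_t-q_t)+w_t(A_t)\xi_t\big\}.$$
All factors are bounded. Apply (6), and replace the $w_u$ by the $\eta_u$ one at a time. Together with Lemma 4(a), this yields
$$\|e_1-D\|\le C\sum_t\big(\|q_t-Q_t\|+\|w_t-\eta_t\|\big)\le C\min(1,r_n+\delta).\tag{11}$$
Since $E_{i-1}D(H_i)=0$, we have $\operatorname{Dr}(e_1-D)=\operatorname{Dr}(e_1)$. Now apply (5) to $e_1-D$ and use $\delta/\sqrt n\le\delta^2$. This proves (4). ∎

### B.1 Proof of Lemma 1

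Write $x=(\theta_t,q_t)$. Each direction is continuous in $x$, because $\hat\pi_t\ge\pi_{e,t}/M$. The capitals sum to at most $(3/2)^n$, so the series defining $\alpha$ and $\beta$ converge uniformly in $x$. Hence $F(x)=(w_t\alpha,\beta)$ is continuous.

Let $\Pi$ be the Euclidean projection onto the compact convex set $\mathcal K_t$. By Brouwer's theorem, $x\mapsto\Pi(x+F(x))$ has a fixed point. At a fixed point, $\langle F(x),x'-x\rangle\le0$ for all $x'\in\mathcal K_t$, which is (2).

The function $|x-\Pi(x+F(x))|$ is continuous in $x$ and measurable in the data. Such a function has a measurable minimizer over a compact set (Aliprantis and Border, 2006, Theorem 18.19). This gives a measurable solution.

By linearity, trajectory $i$ changes the total capital of step $t$ by $Z_t^A(\alpha)+Z_t^U(\beta)$. We bound the two terms separately.

In (2), take $\theta'=\theta_t$, and let $q'$ equal $q_t$ except that $q'(A_t)=U_t$. This is allowed because $|U_t|\le B_t$. It shows that $Z_t^U(\beta)\le0$, whatever the later states and forecasts are.

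By Assumption 2, $\pi_{b,t}=\pi_{e,t}/M+(1-1/M)\theta_b$ for some $\theta_b\in\Delta(\mathcal A)$. Also $\hat\pi_tw_t=\pi_{e,t}$. Given what is known at step $t$, the mean of $Z_t^A(\alpha)$ is therefore
$$\sum_a(\pi_{b,t}-\hat\pi_t)(a)\,w_t(a)\alpha(a)=\Big(1-\frac1M\Big)\sum_a(\theta_b-\theta_t)(a)\,w_t(a)\alpha(a).$$
This is nonpositive by (2) with $(\theta',q')=(\theta_b,q_t)$.

The total capital is thus a supermartingale with initial value at most one. ∎

### B.2 Proof of Lemma 2

Put $\Lambda=L(\kappa)+\ell_n\ge1$. If $\Lambda>n$, the claim follows from (6). Since $\|\kappa\|\le C_0$, it suffices to treat $s\le C_0$.

Choose $\lambda=2^k$ with
$$\lambda\le s^{-1}\sqrt{\Lambda/n}<2\lambda.$$
Then $(2C_0\sqrt n)^{-1}\le\lambda\le2n$, so $\log(1+|k|)\le C\ell_n$. The two bettors with the given type, direction $\kappa$ and rates $\pm\lambda$ therefore have initial capital at least $e^{-C\Lambda}$. Clipping is odd, so their returns are opposite. Call them $z_i$ and $-z_i$.

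Each of these bettors ends with capital at most $W$. Also $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. Hence
$$\Big|\sum_iz_i\Big|\le C\Lambda+\log W+\sum_iz_i^2.$$
Using $\log W\le W$, Lemma 1 and (6), we obtain
$$E\Big|\sum_iz_i\Big|\le C\Lambda+Cn\lambda^2s^2.$$

To remove the clipping, note that $|x-[x]|\le x^2$ for all real $x$. Inequality (6) with $m=1$ gives
$$\sum_iE\big|c\lambda Z_t^\bullet(\kappa)^{(i)}-z_i\big|\le Cn\lambda^2s^2.$$
Consequently
$$E\Big|\frac1n\sum_iZ_t^\bullet(\kappa)^{(i)}\Big|\le C\Big(\frac{\Lambda}{n\lambda}+\lambda s^2\Big)\le Cs\sqrt{\Lambda/n}.$$
By (5) and (6), the drift exceeds the left side by at most $Cs/\sqrt n$. ∎

### B.3 Proof of Lemma 3

Substitute $U_t=Q_t(A_t)+\xi_t+\gamma e_{t+1}$ into (1), and subtract $V_t(S_t)=\sum_a\pi_{e,t}(a)Q_t(a)$. This gives (10).

If we first write $w_t=(w_t-\eta_t)+\eta_t$ in (1), the same substitution gives
$$e_t=Z_t^U(w_t-\eta_t)+\Big\{\eta_t(A_t)(Q_t-q_t)(A_t)-\sum_a\pi_{e,t}(a)(Q_t-q_t)(a)\Big\}+\eta_t(A_t)(\xi_t+\gamma e_{t+1}).$$
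The expression in braces has mean zero given what is known at step $t$. The residual $\xi_t$ has mean zero given that information and $A_t$. Multiplying this identity and (10) by $\omega$ and applying $E_{i-1}$ proves (8) and (9), respectively. ∎

### B.4 Proof of Lemma 4

We use backward induction. Statement (b) holds at $T+1$, since $e_{T+1}=0$. We show that (b) at $t+1$ implies (a) at $t$, and that (a) at $t,\dots,T$ implies (b) at $t$.

**Step 1: the forecast errors.** Fix $f\in\mathcal D$ and put $b=\sqrt{(L(f)+\ell_n)/n}$. Then $n^{-1/2}\le b\le\sqrt{L(f)/n}+\delta$.

First let $\kappa$ be the word $(1,\dots,1,w_t-f)$. Since $w_t-\eta_t=\kappa+(f-\eta_t)$, identity (7) and Lemma 2 with $s=\|\kappa\|+b$ give
$$\|\kappa\|^2-\|\kappa\|\,\|f-\eta_t\|_t\le\operatorname{Dr}(Z_t^A(\kappa))\le C(\|\kappa\|+b)b.$$
Hence $\|\kappa\|\le C(\|f-\eta_t\|_t+b)$. The triangle inequality gives the first bound in (a).

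Next let $\kappa$ be the word $(1,\dots,1,f-q_t)$. Then
$$Z_t^U(\kappa)=\kappa(A_t)\big\{\kappa(A_t)+(Q_t-f)(A_t)+\xi_t+\gamma e_{t+1}\big\}.$$
Take expectations and average over $i$. The term containing $\xi_t$ vanishes. Lemma 2 and statement (b) at $t+1$ give
$$\begin{aligned}\|\kappa\|^2-\|\kappa\|\,\|f-Q_t\|_t&\le\operatorname{Dr}(Z_t^U(\kappa))+\operatorname{Dr}(\kappa(A_t)e_{t+1})\\&\le C(\|\kappa\|+b)b+C(\delta^2+b^2).\end{aligned}$$
Hence $\|\kappa\|\le C(\|f-Q_t\|_t+b+\delta)$, which gives the second bound in (a).

In particular, the forecast of any $\delta$-accessible nuisance function has error at most $C\delta$.

**Step 2: decomposition of the drift.** Assign to each step one of the alternatives (i)–(iii) that it satisfies.

- At a step $u$ of type (i), put $m_u=\eta_u$, $d_u=w_u-\eta_u$ and $Z_u=Z_u^U$.
- At any other step, put $m_u=w_u$, $d_u=Q_u-q_u$ and $Z_u=Z_u^A$.

Starting from step $t$, apply (8) at the steps of type (i) and (9) at the others. This gives
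$$E_{i-1}[\omega e_t]=\sum_{u=t}^T\gamma^{u-t}E_{i-1}Z_u(\kappa_u),\qquad \kappa_u=\omega\Big(\prod_{v=t}^{u-1}m_v(A_v)\Big)d_u.\tag{12}$$
It remains to bound $\operatorname{Dr}(Z_u(\kappa_u))$ for each $u\ge t$.

If $u$ has type (iii), then (7), the Cauchy–Schwarz inequality and statement (a) at $u$ give
$$\operatorname{Dr}(Z_u(\kappa_u))\le C\|w_u-\eta_u\|\,\|q_u-Q_u\|\le C\delta^2.$$

**Step 3: chaining.** Suppose that $u$ has type (i) or (ii). Simple functions are accessible, so statement (a) at $u$ gives
$$\|\kappa_u\|\le C\|d_u\|\le C\delta.\tag{13}$$

For each step $v$ of type (i) or (ii), let $h_v$ be its simple function, namely $\eta_v$ or $Q_v$ respectively. The formula for $\kappa_u$ contains no unknown function other than some of the $h_v$. Put
$$\mathcal L(\epsilon)=\ell_n+\sum_vL_v(h_v,\epsilon),$$
where the sum runs over these steps.

Let $\epsilon_k=2^{-k}\delta$, and let $K\ge0$ be the first index with $\epsilon_K\le\delta^2$. Then $\epsilon_K>\delta^2/2\ge1/(2n)$. Since $\mathcal L$ is nonincreasing, Definition 1 and $\ell_n\le n\delta^2$ give
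$$\sum_{k=0}^K\epsilon_k\sqrt{\mathcal L(\epsilon_k)}\le2\int_{\delta^2/4}^{\delta}\sqrt{\mathcal L(\epsilon)}\,d\epsilon\le C\sqrt n\,\delta^2.\tag{14}$$

Choose $f_{v,k}\in\mathcal D$ attaining $L_v(h_v,\epsilon_k)$. These choices do not depend on the sample. Let $\kappa_{u,k}$ be obtained from $\kappa_u$ by replacing every $h_v$ by $f_{v,k}$. It is a word of length $u$, with code length at most $L(\omega)+C\mathcal L(\epsilon_k)$. Replacing the bounded factors one at a time shows that
$$\|\kappa_{u,k}-\kappa_u\|\le C\epsilon_k.\tag{15}$$

Let $\kappa_{u,-1}$ be the all-zero word. For $0\le k\le K$, the difference $\kappa_{u,k}-\kappa_{u,k-1}$ is a direction with code length at most $2L(\omega)+C\mathcal L(\epsilon_k)$. Its norm is at most $C\epsilon_k$. This follows from (15), together with (13) when $k=0$.

Apply Lemma 2 to each difference, and apply (6) to the remainder $\kappa_u-\kappa_{u,K}$. With (14), we get
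$$\begin{aligned}\operatorname{Dr}(Z_u(\kappa_u))&\le C\sum_{k=0}^K\epsilon_k\sqrt{\frac{L(\omega)+\mathcal L(\epsilon_k)}n}+C\epsilon_K\\&\le C\delta\sqrt{L(\omega)/n}+C\delta^2\\&\le C\big(\delta^2+L(\omega)/n\big).\end{aligned}$$
Summing over $u$ in (12) proves (b) at $t$ and completes the induction. ∎

## C. Proof of Corollary 1

**The dictionary.** For each $k\ge0$, take a minimal $2^{-k}$-net of $\mathcal G$. Give its elements code length $\mathsf H(2^{-k})+(k+2)\log2$.

Next, enumerate the rational-valued simple functions on a countable algebra that generates the $\sigma$-field of $\mathcal S\times\mathcal A$. Give the $j$th function, $j\ge1$, code length $(j+1)\log2$.

Each of the two parts contributes $1/2$ to $\sum_fe^{-L(f)}$. Finally, clip all functions at $\pm\max(M,T)$. This does not increase their distance to any $\eta_t$ or $Q_t$.

The simple functions are dense in $L^2$ of every probability measure, so $r_n\to0$ for every problem. Moreover, any nuisance function $h\in\mathcal G$ satisfies
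$$L_t(h,\epsilon)\le\mathsf H(\epsilon/2)+\log(8/\epsilon),\qquad0<\epsilon\le1.\tag{16}$$

**Part (a).** Fix $\tau>0$ and take $\delta=\tau n^{-1/4}$. By (16), the integral in Definition 1 tends to zero uniformly over $\mathcal P$, whereas $\sqrt n\delta^2=\tau^2$. Theorem 1 therefore applies for all large $n$. Since $\tau$ is arbitrary, (3) gives the bias claim. Inequality (4) and the boundedness of $D$ give the risk claim.

**Part (b).** The same choice of $\delta$, with $r_n\to0$, shows that the left side of (4) is $o(n^{-1/2})$. The central limit theorem gives the normal limit.

By (11), $\|e_1-D\|\to0$. Both sequences are bounded, so
$$\hat\sigma^2=\frac1n\sum_i(e_1^{(i)})^2-(\hat V-V)^2=\frac1n\sum_iD(H_i)^2+o_P(1)\xrightarrow{P}\sigma^2.$$

**Part (c).** By (16), the integral in Definition 1 is $O(\delta^{1-p/2})$. Theorem 1 thus applies, for large $n$, with $\delta$ equal to a sufficiently large multiple of $n^{-1/(2+p)}$. ∎

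## D. Proof of Theorem 2

We perturb the propensity and the regression in a common unknown direction, as in Robins et al. (2009) and Cai and Guo (2017).

**Step 1: the problems.** Let $\mathcal A=\{0,1\}$ and $\gamma=1$. The target policy always plays action $1$.

At the first step, the behavior policy also plays $1$. Under either action the reward is zero, and the next state $X$ is uniform on $[0,1]$.

At the second step, the behavior policy plays $1$ with probability $b(X)$. Action $0$ gives reward zero. Action $1$ gives a reward in $\{-1,1\}$ with mean $m(X)$. Thus $V=E[m(X)]$.

Let $\psi_1,\psi_2,\dots$ be the Rademacher functions, so that the $\psi_j(X)$ are independent uniform signs. For $\epsilon\in\{2^{-k}:k\ge2\}$, put $N_\epsilon=\lceil\exp(\epsilon^{-p})\rceil$. The family $\mathcal P_0$ consists of the following problems.

- $P_{\epsilon,0}$ has $b=1/2$ and $m=\epsilon^2$. Its value is $\epsilon^2$.
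- $P_{\epsilon,j}$, for $1\le j\le N_\epsilon$, has $b=(1+\epsilon\psi_j)/2$ and $m=\epsilon\psi_j$. Its value is $0$.

Since $b\ge3/8$, Assumption 2 holds with $M=3$.

**Step 2: the entropy.** Let $\mathcal G$ consist of all nuisance functions of these problems, and fix a radius $x\le1$.

If $\epsilon\le x/4$, each nuisance function is uniformly within $x$ of the corresponding function for $b=1/2$, $m=0$. For $\eta_2$, this follows from $|2/(1\pm\epsilon)-2|\le8\epsilon/3$.

The number of remaining problems is at most $\log_2(4/x)\{2+\exp((4/x)^p)\}$. Hence $\mathsf H(x)=O(x^{-p})$.

**Step 3: indistinguishability.** Write $(A,R)$ for the second action and reward. For $r=\pm1$,
$$P_{\epsilon,j}(A=1,R=r\mid X)=\frac{1+r\epsilon^2+\epsilon(1+r)\psi_j(X)}4,\qquad P_{\epsilon,0}(A=1,R=r\mid X)=\frac{1+r\epsilon^2}4.$$
It follows that $dP_{\epsilon,j}/dP_{\epsilon,0}=1+\psi_j(X)g(A,R)$, where
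$$g(0,0)=-\epsilon,\qquad g(1,1)=\frac{2\epsilon}{1+\epsilon^2},\qquad g(1,-1)=0.$$

Under $P_{\epsilon,0}$, the state $X$ is independent of $(A,R)$. Two of these likelihood ratios therefore have inner product $1$ if their indices differ, and at most $1+4\epsilon^2$ otherwise.

For the mixture $\bar P=N_\epsilon^{-1}\sum_{j\ge1}P_{\epsilon,j}^{\otimes n}$, this gives
$$\chi^2(\bar P,P_{\epsilon,0}^{\otimes n})\le\frac{(1+4\epsilon^2)^n}{N_\epsilon}\le\exp(4n\epsilon^2-\epsilon^{-p}).$$
Choose the largest allowed $\epsilon$ with $8n\epsilon^{2+p}\le1$. Then $\epsilon\asymp n^{-1/(2+p)}$, and the total variation distance between the two laws is at most $\tau_n=\exp(-\epsilon^{-p}/4)$. This tends to zero faster than every power of $n$.

**Step 4: conclusion.** Every real number is at distance at least $\epsilon^2/2$ from either $0$ or $\epsilon^2$. Hence
$$P_{\epsilon,0}^{\otimes n}\big(|\tilde V-\epsilon^2|\ge\epsilon^2/2\big)+\bar P\big(|\tilde V|\ge\epsilon^2/2\big)\ge1-\tau_n,$$
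which proves the first claim.

If $|\tilde V|\le n$, its expectations under the two laws differ by at most $2n\tau_n$, while the policy values differ by $\epsilon^2$. Its largest absolute bias over $\mathcal P_0$ is therefore at least $(\epsilon^2-2n\tau_n)/2$. For large $n$ this is at least $\epsilon^2/4$, which proves the second claim. ∎
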